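# Scaling analysis of random walk delayed rejection on smooth targets: transient phase, sharp rates and the optimal two-step covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bédard, Douc and Moulines obtained a Langevin limit, as the dimension $T$ grows, for delayed rejection with two collinear candidates, started in stationarity on a smooth product target. We extend their theorem to any fixed number of Gaussian candidates with an arbitrary covariance between stages, and to non-stationary starts. For the same targets, and i.i.d. initial components whose score has a finite fourth moment, the first component converges to an explicit McKean–Vlasov diffusion. On bounded time intervals, the error of the best coupling in a Skorokhod-type distance is exactly of order $\sqrt{\ln T/T}$. For dependent targets with uniform bounds on the Hessian of the log-density and on the variation of its Laplacian, started where the squared score is $O(T)$, the whole chain is approximated by a diffusion at the sharp normalized rate $T^{-1/2}$. Finally, among two-step Gaussian schemes with one return path, only antithetic candidates maximize the stationary speed, as those authors expected.

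**AMS subject classifications:** Primary 60F17; secondary 65C40.

**Keywords and phrases:** Delayed rejection, diffusion limit, transient phase, rate of convergence, correlated proposals.

## 1. The delayed rejection strategy and its scaling limits

A Markov chain Monte Carlo (MCMC) algorithm explores a density $\pi$ on $\mathbb R^T$ by simulating a chain that leaves $\pi$ invariant. The random walk Metropolis (RWM) algorithm adds a Gaussian increment to the current state $x$ and accepts the result $y$ with probability $1\wedge\pi(y)/\pi(x)$. Delayed rejection, due to Tierney and Mira (1999), tries further candidates after a rejection. Green and Mira (2001) observed that the return path used to compute the later acceptance probabilities need not pass through the rejected candidates.

The scaling analysis of RWM goes back to Roberts, Gelman and Gilks (1997), who considered product targets in stationarity. Their assumptions have since been relaxed in three directions.

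- Durmus *et al.* (2017) and Zanella, Bédard and Kendall (2017) weakened the smoothness conditions.
- Mattingly, Pillai and Stuart (2012) and Yang, Roberts and Rosenthal (2020) allowed dependent components.
- Christensen, Roberts and Rosenthal (2005), Jourdain, Lelièvre and Miasojedow (2015) and Kuntz, Ottobre and Stuart (2019) studied the transient phase.

Of these, the closest to our work is Jourdain, Lelièvre and Miasojedow (2015), where a McKean–Vlasov limit is derived for RWM on product targets, without a rate.

For delayed rejection, the reference result is Theorem 4 of Bédard, Douc and Moulines (2014), hereafter BDM. It gives a Langevin limit for two candidates on a common line, under stationarity and a product target. Antithetic candidates then nearly double the speed of RWM. BDM state their belief that no other covariance between the two candidates does better, and leave schemes with more stages open.

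We strengthen that theorem in four respects. The number of stages and their covariance are arbitrary, the chain need not be stationary, the target need not be a product, and the exact order of the approximation error is determined. To our knowledge this last point is new for RWM as well. We then prove that the antithetic covariance is optimal in the two-step class.

The main device is an embedding of the chain in a Brownian motion. The outcome of an iteration takes finitely many values, so conditioning on it changes the law of the Gaussian increment by a bounded average entropy. By the inequality of Talagrand (1996), the increment then lies within a bounded mean square distance of an independent Gaussian vector, in any dimension. Entropy bounds on selection appear in Russo and Zou (2016), and Zhai (2018) used Talagrand's inequality for a high-dimensional central limit theorem.

Section 2 describes the algorithm and treats product targets, and Section 3 treats dependent targets. Section 4 identifies the optimal covariance, and Section 5 discusses the scope of the results. The proofs are in Appendices A to C.

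## 2. The $K$-step random walk delayed rejection algorithm

A *scheme* consists of nonzero vectors $c_1,\dots,c_K\in\mathbb R^r$ and symmetric orthogonal $r\times r$ matrices $O_1,\dots,O_K$ with $O_jc_j=-c_j$. It does not depend on $T$. For $x\in\mathbb R^T$ and $z\in\mathbb R^{T\times r}$, put
$$S_j(x,z)=(x+T^{-1/2}zc_j,\;zO_j).$$
Define recursively
$$\Pi_0(x,z)=\pi(x),\qquad F_j=\Pi_{j-1}\wedge(\Pi_{j-1}\circ S_j),\qquad \Pi_j=\Pi_{j-1}-F_j. \tag{1}$$

**Algorithm 1.** *Given $X[n]=x$:*

*(a) Draw a $T\times r$ matrix $Z$ of independent standard Gaussian variables.*

*(b) For $j=1,\dots,K$, until a candidate is accepted, propose $x+T^{-1/2}Zc_j$ and accept it with probability $F_j(x,Z)/\Pi_{j-1}(x,Z)$.*

*(c) Let $X[n+1]$ be the accepted candidate, or $x$ if there is none.*

This is the construction of Green and Mira (2001), written with involutions as in Andrieu, Lee and Livingstone (2020). Given $Z$, candidate $j$ is selected with probability $F_j/\pi(x)$. The involution $S_j$ preserves both $F_j$ and the product of Lebesgue and Gaussian measure, so the chain is reversible with respect to $\pi$.

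In each component, the increments have covariance $(c_i\cdot c_j)/T$. This can be any covariance matrix with a positive diagonal. The matrices $O_j$ specify the return paths. The case $K=1$ is RWM. The case $K=2$, $r=1$, $c_j=\ell_j$, $O_j=-1$ is Algorithm 4 of BDM, except that we use $T$ components where they use $T+1$.

We now define the limiting coefficients. For $g\in\mathbb R^r$ and $b\in\mathbb R$, let $\bar A_0=1$ and
$$A_j(g,b)=\bar A_{j-1}(g,b)\wedge\Big\{e^{g\cdot c_j-b|c_j|^2/2}\,\bar A_{j-1}\big(O_j(g-bc_j),b\big)\Big\},\qquad \bar A_j=\bar A_{j-1}-A_j. \tag{2}$$
With $G\sim\mathcal N(0,\mathrm I_r)$ and $a\ge0$, set
$$\lambda(a,b)=\sum_{j=1}^K|c_j|^2\,\mathbb E[A_j(\sqrt a\,G,b)],\qquad \mu(a,b)=\frac1{\sqrt a}\sum_{j=1}^K\mathbb E[(c_j\cdot G)A_j(\sqrt a\,G,b)], \tag{3}$$
where $\mu(0,b)=0$.

Errors on a time interval $[0,H]$ are measured by
$$d_H(v,w)=\inf_\gamma\ \sup_{s\le H}\big\{|\gamma(s)-s|+|v[s]-w[\gamma(s)]|\big\}, \tag{4}$$
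where $\gamma$ ranges over the increasing homeomorphisms of $[0,\infty)$. This is Skorokhod's distance with a free right endpoint. For continuous $w$, convergence of $d_H(\cdot,w)$ to zero for all $H$ is equivalent to convergence to $w$ in the Skorokhod topology.

Our first assumption is that of BDM.

**(A1)** $\pi(x)=\prod_{i=1}^Tf(x_i)$, where $f$ is a positive $C^2$ density, $[\ln f]''$ is bounded and Lipschitz, and $\int f\,|[\ln f]'|^4<\infty$.

Write $W_T[s]=X_1[\lfloor Ts\rfloor]$.

**Theorem 1.** *Assume (A1) and consider Algorithm 1 with any scheme. Let the components of $X[0]$ be i.i.d. with a law $\nu$ such that $\int|[\ln f]'|^4\,d\nu<\infty$. Then the equation*
$$dW[t]=\lambda(a_t,b_t)^{1/2}\,dB[t]+\mu(a_t,b_t)\,[\ln f]'(W[t])\,dt,\qquad W[0]\sim\nu, \tag{5}$$
$$a_t=\mathbb E\big[[\ln f]'(W[t])^2\big]<\infty,\qquad b_t=-\mathbb E\big[[\ln f]''(W[t])\big],$$
*has a solution, which is unique in law. For every $H>0$ there are constants $0<c<C$ such that, for all large $T$,*
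$$c\,\frac{\ln T}{T}\ \le\ \inf\ \mathbb E\big[d_H(W_T,W)^2\big]\ \le\ C\,\frac{\ln T}{T}, \tag{6}$$
*where the infimum is over all couplings. In particular, $W_T\Rightarrow W$.*

The proof is in Appendix B. Any point mass is an admissible $\nu$, including one at a mode of $f$.

**Corollary 2.** *Assume (A1), let $X[0]\sim\pi$, and put $\mathcal I=\int f\,([\ln f]')^2$ and $\lambda=\lambda(\mathcal I,\mathcal I)$. Then (6) holds for the stationary Langevin diffusion*
$$dW[t]=\lambda^{1/2}dB[t]+\tfrac12\lambda\,[\ln f]'(W[t])\,dt.$$

For $K=2$ and $r=1$, this speed is the one in Theorem 4 of BDM. Corollary 2 therefore contains that theorem and supplies its rate.

**Remark 1.** The benefit of an antithetic candidate can disappear during burn-in. For $c_1=-c_2=\ell>0$, formula (2) shows that $A_2(g,b)>0$ only if $-3b\ell/2<g<b\ell/2$. In the limit, the second candidate is thus never accepted when $b_t\le0$. When $a_t,b_t>0$, it is accepted with probability at most $2b_t\ell/\sqrt{2\pi a_t}$, which is small where the score is large.

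**Remark 2.** Theorem 1 of BDM shows that an independent second candidate is useless under the Tierney–Mira rule. Another return path changes this conclusion. Take $r=K$, let $c_j$ be $\ell$ times the $j$-th basis vector, and let $O_j$ change the sign of coordinate $j$. With $u_j=\ell g_j-b\ell^2/2$, induction in (2) gives $A_j=(1\wedge e^{u_j})\prod_{i<j}(1-e^{u_i})_+$. Hence
$$\lambda(\mathcal I,\mathcal I)=\ell^2\Big\{1-\big(1-2\Phi(-\ell\sqrt{\mathcal I}/2)\big)^K\Big\},$$
where $\Phi$ is the standard normal distribution function. The supremum over $\ell$ tends to infinity with $K$.

## 3. Targets with dependent components

For a general target, define
$$\mathcal I_T(x)=T^{-1}|\nabla\ln\pi(x)|^2,\qquad \mathcal J_T(x)=-T^{-1}\Delta\ln\pi(x).$$

**(A2)** The density $\pi$ is positive and $C^2$, $\|\nabla^2\ln\pi\|_{\rm op}\le L$, and $\mathcal J_T$ is $LT^{-1/2}$-Lipschitz.

Assumption (A1) implies (A2) with $L$ independent of $T$. Neither convexity nor exchangeability is required. Write $\mathbf X_T[s]=T^{-1/2}X[\lfloor Ts\rfloor]$, so that distances are root mean squares over the components.

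**Theorem 3.** *Assume (A2), and start Algorithm 1 at a point $x$ with $\mathcal I_T(x)\le M^2$. Let $Y$ be the solution in $\mathbb R^T$ of*
$$dY=\lambda\big(\mathcal I_T(Y),\mathcal J_T(Y)\big)^{1/2}dB+\mu\big(\mathcal I_T(Y),\mathcal J_T(Y)\big)\nabla\ln\pi(Y)\,dt,\qquad Y[0]=x. \tag{7}$$
*For every $H>0$ there are constants $0<c<C$, depending only on the scheme, $L$, $M$ and $H$, such that for $T\ge1/H$,*
$$c/T\ \le\ \inf\ \mathbb E\big[d_H(\mathbf X_T,T^{-1/2}Y)^2\big]\ \le\ C/T, \tag{8}$$
*where the infimum is over all couplings.*

**Corollary 4.** *Assume (A2) and the Poincaré inequality $\mathrm{Var}_\pi(\phi)\le P\int|\nabla\phi|^2d\pi$. Let $X[0]\sim\pi$, and put $\mathcal I=\int\mathcal I_T\,d\pi$ and $\lambda=\lambda(\mathcal I,\mathcal I)$. Then (8) holds for the stationary solution of*
$$dY=\lambda^{1/2}dB+\tfrac12\lambda\nabla\ln\pi(Y)\,dt,$$
*with constants depending only on the scheme, $L$, $P$ and $H$.*

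Both results are proved in Appendix B. For example, Corollary 4 applies uniformly in $T$ to $\pi(x)\propto\exp\{-x^\top Qx/2+\sum_i\phi(x_i)\}$, provided that the spectrum of $Q$ stays in a compact subset of $(0,\infty)$ and $\phi$ is concave with a bounded Lipschitz second derivative.

## 4. The optimal covariance for the two-step algorithm

Let $K=2$. Write $\ell_j=|c_j|$, and let $\rho=c_1\cdot c_2/(\ell_1\ell_2)$ be the correlation between the increments. BDM optimize over $\rho=\pm1$. Here $\rho$ and the return path $O_2$ are both free.

**Theorem 5.** *Fix $\mathcal I>0$. The stationary speed $\lambda(\mathcal I,\mathcal I)$ attains its maximum over all schemes with $K=2$, and the maximum lies between $2.647/\mathcal I$ and $2.652/\mathcal I$. Every maximizer has $\rho=-1$ and $2.25<\ell_j\sqrt{\mathcal I}<2.5$ for $j=1,2$.*

The proof is in Appendix C. When $\rho=-1$ we have $O_2c_1=-c_1$, so every maximizer is an antithetic instance of Algorithm 4 of BDM. The same choice maximizes the speed for the dependent targets of Corollary 4.

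## 5. Discussion

Under (A2), a Gaussian delayed rejection scheme enters the high-dimensional dynamics only through the two functions in (3). In the stationary settings above they reduce to a single speed. Out of stationarity they do not, and Remark 1 shows that stationary comparisons need not carry over to burn-in.

The results have several limits. The constants depend on the scheme and on the time horizon. The rates refer to the distance (4), which permits small changes of time. We have not weakened the smoothness required in (A1). Theorem 5 concerns the rule (1), and does not cover rules that average over several return paths. Finally, speeds are measured per iteration, and an iteration may need up to $2^K-1$ new evaluations of $\pi$. Remark 2 therefore makes no claim about efficiency per evaluation; see Pozza and Zanella (2025) for general limits on the gain from many candidates.

## Appendix A: General approximation results

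Assume (A2). The symbol $C_0$ denotes constants depending only on the scheme, $L$ and $H$. Constants $C$ may also depend on a truncation level $R$.

Put $\sigma=\mathcal I_T^{1/2}$ and write $\nabla\ln\pi=T^{1/2}\sigma\,\mathbf e$ with $|\mathbf e|=1$. Both $\sigma$ and $\mathcal J_T$ are $LT^{-1/2}$-Lipschitz, and $|\mathcal J_T|\le L$.

The recursion (1) uses only minima and differences. Composition with $S_j$ replaces a point $x+T^{-1/2}z\theta$ by $x+T^{-1/2}z(c_j+O_j\theta)$. By induction, there are a finite set $\Theta\subset\mathbb R^r$ and positively homogeneous Lipschitz functions $\Psi_j$, depending only on the scheme, such that
$$\frac{F_j(x,z)}{\pi(x)}=\Psi_j\bigg(\Big(\frac{\pi(x+T^{-1/2}z\theta)}{\pi(x)}\Big)_{\theta\in\Theta}\bigg),\qquad A_j(g,b)=\Psi_j\Big(\big(e^{g\cdot\theta-b|\theta|^2/2}\big)_{\theta\in\Theta}\Big). \tag{A.1}$$
Set
$$h(s,b)=\frac{s\,\mu(s^2,b)}{\lambda(s^2,b)},\qquad q(s,b)=\frac1{\lambda(s^2,b)}.$$

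**Lemma 6.** *In (i) and (ii), let $|b|\le L$.*

*(i) The functions $|h|$, $q$ and $1/q$ are bounded by $C_0$, and $h(0,b)=0$. Both $h$ and $q$ are Lipschitz on $\{0\le s\le R\}$.*

*(ii) In any Hilbert space, the map $(v,b)\mapsto h(|v|\wedge R,b)\,v/|v|$, set to zero at $v=0$, is $C$-Lipschitz.*

*(iii) For $a>0$, $\mu(a,a)=\lambda(a,a)/2$.*

*Proof.* (i) We have $0\le A_j\le1$. Considering the event $c_1\cdot G\ge0$ gives $\lambda\ge\frac12|c_1|^2e^{-L|c_1|^2/2}$, and the bounds follow. For $s,s'\le R$, (A.1) gives
$$|A_j(sG,b)-A_j(s'G,b')|\le Ce^{C|G|}\big(|s-s'|+|b-b'|\big).$$
Together with $\mathbb E[(c_j\cdot G)A_j(0,b)]=0$, this proves the remaining claims.

(ii) Use (i), the bound $|h(s\wedge R,b)|\le Cs$, and the inequality
$$|v'|\,\Big|\frac v{|v|}-\frac{v'}{|v'|}\Big|\le|v-v'|\qquad(0<|v'|\le|v|).$$

(iii) Let $p$ be the $\mathcal N(0,a\mathrm I_r)$ density and $\iota(g)=O_j(g-ac_j)$. The map $\iota$ is an isometric involution. At $b=a$, (2) reads $pA_j=(p\bar A_{j-1})\wedge((p\bar A_{j-1})\circ\iota)$, so $pA_j$ is invariant under $\iota$. Since $c_j\cdot\iota(g)=a|c_j|^2-c_j\cdot g$, we get $\int(c_j\cdot g)\,pA_j=\frac a2|c_j|^2\int pA_j$. Sum over $j$. ∎

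Define the truncated coefficients
$$\beta(x)=T^{1/2}h\big(\sigma(x)\wedge R,\mathcal J_T(x)\big)\mathbf e(x),\qquad \chi(x)=q\big(\sigma(x)\wedge R,\mathcal J_T(x)\big).$$
By Lemma 6, $\beta$ and $T^{1/2}\chi$ are $C$-Lipschitz and bounded by $C_0T^{1/2}$.

Let $J_n$ be the index of the candidate accepted in the transition from $X[n]$. If there is none, put $J_n=0$, with $c_0=0$. Define the clock
$$\Delta_n=|c_{J_n}|^2/T,\qquad \tau_n=\sum_{k<n}\Delta_k.$$

**Lemma 7.** *If $X[0]=x$ and $\sigma(x)\le R$, then*
$$\big|\mathbb E[X[1]-x-\beta(x)\Delta_0]\big|\le C/T,\qquad \big|\mathbb E[\chi(x)\Delta_0]-1/T\big|\le CT^{-3/2}.$$

*Proof.* Write $s=\sigma(x)$, $b=\mathcal J_T(x)$ and $G=Z^\top\mathbf e(x)\sim\mathcal N(0,\mathrm I_r)$. For $\theta\in\Theta$ and $\zeta=T^{-1/2}Z\theta$, we have
$$\ln\pi(x+\zeta)-\ln\pi(x)=sG\cdot\theta+Q(\zeta),$$
where $Q$ is the first-order Taylor remainder and $|\nabla Q(\zeta)|\le L|\zeta|$.

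A $C^1$ function $\phi$ of a standard Gaussian vector satisfies $\|\phi-\mathbb E\phi\|_4\le C\|\nabla\phi\|_4$ with a universal constant (Pisier, 1986). Thus $\|Q(\zeta)-\mathbb EQ(\zeta)\|_4\le CT^{-1/2}$. By Itô's formula and (A2),
$$\mathbb EQ(\zeta)=-\frac T2\int_0^{|\theta|^2/T}\mathbb E\,\mathcal J_T(x+B[u])\,du=-\frac{b|\theta|^2}2+O(T^{-1/2}).$$
So $D=\sum_{\theta\in\Theta}\big|Q(T^{-1/2}Z\theta)+b|\theta|^2/2\big|$ satisfies $\|D\|_4\le CT^{-1/2}$.

Let $\epsilon_j=F_j(x,Z)/\pi(x)-A_j(sG,b)$. Then $|\epsilon_j|\le Ce^{C|G|}D$. This follows from (A.1) when $D\le1$, and from $|\epsilon_j|\le1$ otherwise. Hence $\|\epsilon_j\|_2\le CT^{-1/2}$.

Bessel's inequality gives $|\mathbb E[Zc_j\epsilon_j]|\le|c_j|\,\|\epsilon_j\|_2$. Since $\mathbb E[Z\mid G]=\mathbf e(x)G^\top$, we obtain
$$\mathbb E[X[1]-x]=T^{-1/2}s\,\mu(s^2,b)\,\mathbf e(x)+O(T^{-1}),\qquad \mathbb E\Delta_0=T^{-1}\lambda(s^2,b)+O(T^{-3/2}),$$
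where the first error is in Euclidean norm. Both claims follow. ∎

**Lemma 8.** *The chain can be constructed together with a $T$-dimensional Brownian motion $B$, independent of $X[0]$, and a filtration $(\mathcal F_n)$ for which it is Markov. In this construction, $B[\tau_n+\cdot]-B[\tau_n]$ is a Brownian motion independent of $(\mathcal F_n,J_n)$, and*
$$X[n+1]-X[n]=B[\tau_{n+1}]-B[\tau_n]+D_n,\qquad \mathbb E\big[|D_n|^2\mid\mathcal F_n\big]\le C_0/T,$$
*where $D_n$ and $J_n$ are $\mathcal F_{n+1}$-measurable.*

*Proof.* Let $p_j(x)$ be the probability that $J_n=j$ given $X[n]=x$. Suppose $j\ge1$ and $p_j(x)>0$. The conditional law of $\xi=Zc_j/|c_j|$ given $J_n=j$ has density at most $1/p_j(x)$ with respect to $\mathcal N(0,\mathrm I_T)$.

Talagrand (1996) proved that the squared quadratic Wasserstein distance from any law to $\mathcal N(0,\mathrm I_T)$ is at most twice their relative entropy. The conditional law of $\xi$ can therefore be coupled with a standard Gaussian vector $\tilde\xi$ so that $\mathbb E|\xi-\tilde\xi|^2\le2\ln(1/p_j(x))$. The couplings can be chosen measurably in $x$ (Villani, 2009, Corollary 5.22).

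Start from $X[0]$, $B$ and a sequence of uniform variables, all independent. At step $n$, use a fresh uniform variable to draw $J_n$ with probabilities $p_j(X[n])$. If $J_n=0$, stay at $X[n]$. Otherwise, put
$$\tilde\xi=\Delta_n^{-1/2}\big(B[\tau_{n+1}]-B[\tau_n]\big),$$
draw $\xi$ given $\tilde\xi$ from the coupling using another uniform variable, and move by $\Delta_n^{1/2}\xi$.

Let $\mathcal F_n$ be generated by $X[0]$, the uniform variables of the earlier steps, and $B$ up to time $\tau_n$. The strong Markov property gives the stated independence, so the transition has the correct law. Finally, $D_n=\Delta_n^{1/2}(\xi-\tilde\xi)$ when $J_n\ne0$, and $\sum_jp_j\ln(1/p_j)\le\ln(K+1)$. ∎

Put $N=\lfloor TH\rfloor+1$ and $u_0=(H+1)\max_j|c_j|^2$, so that $\tau_N\le u_0$. For a sequence of vectors, write $\|v\|_n^2=\sum_i\max_{k\le n}v_i[k]^2$. Doob's inequality applied to the martingale $|B[u]|^2-Tu$ gives
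$$\mathbb E\sup_{v\le u}\big(|B[v]|^2-Tv\big)^2\le8Tu^2. \tag{A.2}$$

**Proposition 9.** *Use the construction of Lemma 8. Let $M>0$, and let $R-M$ exceed a sufficiently large constant $C_0$. Suppose that, for some measurable processes $\eta$ and $\eta'$,*
$$\bar Y[u]=X[0]+B[u]+\int_0^u\{\beta(\bar Y)+\eta\}\,dv,\qquad t[u]=\int_0^u\{\chi(\bar Y)+\eta'\}\,dv.$$
*Define $\delta[n]=X[n]-\bar Y[\tau_n]$ and*
$$\omega=\max_{k<N}\ \sup_{\tau_k\le u\le\tau_{k+1}}|\bar Y[u]-\bar Y[\tau_k]|,$$
$$\mathcal E=1+T\,\mathbb P\big(\sigma(X[0])>M\big)+\mathbb E\int_0^{u_0}\big(|\eta|^2+T\eta'^2\big)\,du.$$
*Then*
$$\mathbb E\Big[\|\delta\|_N^2+\omega^2+T\max_{n\le N}\big(t[\tau_n]-n/T\big)^2\Big]\le C\mathcal E.$$

*Proof.* We first localize. The conditional mean of $D_k$ has norm at most $C_0T^{-1/2}$. The maximum of the martingale part of $\sum_kD_k$ has second moment at most $C_0$. By (A.2) and Chebyshev's inequality, $\max_{n\le N}|X[n]-X[0]|\le C_0T^{1/2}$ outside an event of probability $C_0/T$. Hence the event $\mathsf B=\{\max_{n\le N}\sigma(X[n])>R\}$ satisfies
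$$\mathbb P(\mathsf B)\le\mathbb P\big(\sigma(X[0])>M\big)+C_0/T.$$

Next consider
$$\varepsilon[n]=\sum_{k<n}\{D_k-\beta(X[k])\Delta_k\},\qquad \varepsilon'[n]=T^{1/2}\sum_{k<n}\{\chi(X[k])\Delta_k-1/T\}.$$
All summands have conditional second moment at most $C_0/T$. By Doob's inequality in each coordinate, the martingale parts satisfy $\mathbb E\|\cdot\|_N^2\le C_0$.

The Brownian increments are conditionally centered, so Lemma 7 bounds the conditional means of the summands by $C/T$ outside $\mathsf B$. These means are always at most $C_0T^{-1/2}$. By Minkowski's inequality, the norm $\|\cdot\|_N$ of a sequence of partial sums is at most the sum of the Euclidean norms of its terms. Therefore
$$\mathbb E\big[\|\varepsilon\|_N^2+\|\varepsilon'\|_N^2\big]\le C\big(1+T\,\mathbb P(\mathsf B)\big)\le C\mathcal E.$$

To bound $\omega$, apply (A.2) with $u=C_0/T$ to each process $B[\tau_k+\cdot]-B[\tau_k]$. The Brownian contribution to $\mathbb E\omega^2$ is at most a constant times $Tu+(8NTu^2)^{1/2}\le C_0$. The drift contributes at most $C_0T^{-1}(1+\mathbb E\int_0^{u_0}|\eta|^2)$. Thus $\mathbb E\omega^2\le C\mathcal E$.

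The Brownian terms cancel in $\delta$, which leaves
$$\delta[n]=\varepsilon[n]+\sum_{k<n}\int_{\tau_k}^{\tau_{k+1}}\big\{\beta(X[k])-\beta(\bar Y[u])-\eta[u]\big\}\,du.$$
Consequently
$$\|\delta\|_n\le\|\varepsilon\|_N+C\omega+\int_0^{u_0}|\eta|\,du+\frac CT\sum_{k<n}\|\delta\|_k,$$
and Gronwall's lemma gives $\mathbb E\|\delta\|_N^2\le C\mathcal E$. Since $T^{1/2}\chi$ is Lipschitz, the same decomposition gives
$$T^{1/2}\,|t[\tau_n]-n/T|\le\|\varepsilon'\|_N+C\big(\|\delta\|_N+\omega\big)+T^{1/2}\int_0^{u_0}|\eta'|\,du,$$
which completes the proof. ∎

In our applications, $t$ is an increasing homeomorphism and the limiting process is $Y=\bar Y\circ t^{-1}$. Interpolate $n\mapsto\tau_n$ linearly and take $\gamma(s)=t[\tau_{Ts}]$. This map is only nondecreasing. It may still be used in (4), because $Y$ is continuous and $\gamma$ is the limit of $\gamma(s)+\epsilon s$ as $\epsilon\downarrow0$. Proposition 9 then yields
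$$\mathbb E\sup_{s\le H}|\gamma(s)-s|^2\le C\mathcal E/T,\qquad \mathbb E\big[d_H(\mathbf X_T,T^{-1/2}Y)^2\big]\le C\mathcal E/T. \tag{A.3}$$

## Appendix B: Proofs of Theorems 1 and 3 and their corollaries

### B.1. Upper bound in Theorem 3

By Lemma 6, the coefficients of (7) are bounded and locally Lipschitz, so (7) has a unique solution. Let $\bar Y$ solve
$$d\bar Y=dB+T^{1/2}h\big(\sigma(\bar Y),\mathcal J_T(\bar Y)\big)\mathbf e(\bar Y)\,du,\qquad\bar Y[0]=x,$$
and put $t[u]=\int_0^uq(\sigma(\bar Y),\mathcal J_T(\bar Y))\,dv$. After this change of time, $\bar Y\circ t^{-1}$ is a weak solution of (7).

The drift of $\bar Y$ is bounded by $C_0T^{1/2}$. By (A.2), if $R-M$ is large enough, then $\sigma(\bar Y)\le R$ on $[0,u_0]$ outside an event of probability $C_0/T$. Off that event, $\eta$ and $\eta'$ vanish. On it, $|\eta|^2+T\eta'^2\le C_0T$. Thus $\mathcal E\le C$, and (A.3) gives the bound.

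### B.2. Existence and uniqueness for (5)

Write $\psi=[\ln f]'$. In the arguments for Theorem 1, constants may also depend on $f$ and $\nu$. The deterministic time change $du=\lambda(a_t,b_t)\,dt$ turns (5) into the equivalent equation
$$\bar W[u]=W[0]+B[u]+\int_0^um_v\,\psi(\bar W[v])\,dv, \tag{B.1}$$
where
$$\bar\sigma_u=\|\psi(\bar W[u])\|_2,\qquad \bar b_u=-\mathbb E\,\psi'(\bar W[u]),\qquad m_u=\frac\mu\lambda(\bar\sigma_u^2,\bar b_u).$$
In particular, $m_u\bar\sigma_u=h(\bar\sigma_u,\bar b_u)$.

Regard (B.1) as an ordinary differential equation for $\bar W-W[0]-B$ in the Hilbert space $L^2(\mathbb P)$. The functions $\psi$ and $\psi'$ are Lipschitz. By Lemma 6, the vector field is therefore bounded, continuous in time, and Lipschitz on bounded sets. Picard iteration gives a unique global solution. It is adapted, and its law is determined by $\nu$.

On $[0,u_0]$, the function $\bar\sigma$ is continuous and $m$ is bounded. Gronwall's lemma gives
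$$\sup_{u\le u_0}|\psi(\bar W[u])|\le C\Big(|\psi(W[0])|+\sup_{u\le u_0}|B[u]|\Big). \tag{B.2}$$
For fixed $m$ and $W[0]$, the map $B\mapsto\bar W-W[0]$ is a homeomorphism of the space of continuous paths starting at zero. Hence $\bar W[u]$ has full support for $u>0$. Since $\psi$ is continuous and not identically zero, $\bar\sigma_u>0$ for $u>0$.

### B.3. Upper bound in Theorem 1

Let $\bar Y_i$ solve (B.1) with initial value $X_i[0]$ and Brownian motion $B_i$. These components are i.i.d. Put $t[u]=\int_0^uq(\bar\sigma_v,\bar b_v)\,dv$, so that each $\bar Y_i\circ t^{-1}$ has the law of $W$.

Apply Proposition 9 with $M=\bar\sigma_0+1$, enlarging $R$ so that $R\ge\sup_{u\le u_0}\bar\sigma_u$. With $\sigma$ and $\mathcal J_T$ evaluated at $\bar Y[u]$,
$$T^{-1/2}|\eta|=\big|m_u\sigma-h(\sigma\wedge R,\mathcal J_T)\big|\le C\big(|\sigma-\bar\sigma_u|+|\mathcal J_T-\bar b_u|\big).$$
The same bound holds for $|\eta'|$. Chebyshev's inequality at $u=0$ controls the remaining term of $\mathcal E$, so
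$$\mathcal E\le C(1+T\epsilon_T),\qquad \epsilon_T=\sup_{u\le u_0}\mathbb E\Big[\big(\sigma(\bar Y[u])-\bar\sigma_u\big)^2+\big(\mathcal J_T(\bar Y[u])-\bar b_u\big)^2\Big]. \tag{B.3}$$

The second term in $\epsilon_T$ is at most $L^2/T$. For the first, note that i.i.d. variables $\xi_i$ with $\mathbb E\xi_1^2>0$ satisfy
$$\mathbb E\Big[\Big(\big(T^{-1}\textstyle\sum_i\xi_i^2\big)^{1/2}-\|\xi_1\|_2\Big)^2\Big]\le\dfrac{\mathbb E\xi_1^4}{T\,\mathbb E\xi_1^2}. \tag{B.4}$$
We use this with $\xi_i=\psi(\bar Y_i[u])$.

If $\bar\sigma_0>0$, then $\bar\sigma$ is bounded away from zero on $[0,u_0]$. By (B.2), $\epsilon_T\le C/T$.

If $\bar\sigma_0=0$, then (B.2) shows that the $\xi_i$ have uniformly Gaussian tails. Truncate them at $C\sqrt{\ln T}$, with $C$ so large that the discarded part has second moment at most $1/T$. For the truncated variables, the left side of (B.4) is at most $C^2\ln T/T$. The triangle inequality gives $\epsilon_T\le C\ln T/T$.

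In both cases $\mathcal E\le C\ln T$. Choose an index $i$ uniformly from $\{1,\dots,T\}$, independently of everything else. By exchangeability of the chain, $X_i[\lfloor T\cdot\rfloor]$ has the law of $W_T$. Proposition 9 gives
$$\mathbb E\max_{n\le N}\big(X_i[n]-\bar Y_i[\tau_n]\big)^2=T^{-1}\mathbb E\|\delta\|_N^2\le C\ln T/T.$$
The largest oscillation of $\bar Y_i$ over the intervals $[\tau_k,\tau_{k+1}]$, $k<N$, also has second moment at most $C\ln T/T$. Indeed, its Brownian part is a maximum of $N$ variables with Gaussian tails at scale $T^{-1/2}$, and its drift part is controlled by (B.2). The first bound in (A.3) completes the upper bound in (6).

### B.4. Lower bounds

Let $\zeta=|c_1|T^{-1/2}\xi$ be the first increment, where $\xi\sim\mathcal N(0,\mathrm I_T)$. At any state, one of $\pm\zeta$ has a nonnegative inner product with $\nabla\ln\pi$. That increment is accepted with probability at least $e^{-L|\zeta|^2/2}$. So, for every even function $\phi\ge0$ and every $x$,
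$$\mathbb E\big[\phi(X[n+1]-X[n])\mid X[n]=x\big]\ge\tfrac12\,\mathbb E\big[\phi(\zeta)e^{-L|\zeta|^2/2}\big]. \tag{B.5}$$

If $w$ is continuous, then $d_H(v,w)$ is at least half the size of any jump of $v$ in $(0,H]$. Taking $\phi=|\cdot|^2$ and $n=0$ proves the lower bound in (8).

For (6), restrict the right side of (B.5) to $\sqrt{\ln T}\le|\xi_1|\le\sqrt{\ln T}+1$. At each step, whatever the past, the first component then jumps by at least $|c_1|\sqrt{\ln T/T}$ with probability at least $cT^{-3/4}$. Such a jump occurs in the first $\lfloor TH\rfloor$ steps with probability tending to one. This proves the lower bound in (6).

### B.5. The corollaries

For the diffusion of Corollary 2, stationarity and integration by parts give $a_t=b_t=\mathcal I$. By Lemma 6(iii), this diffusion solves (5) with $\nu=f$. Corollary 2 follows by uniqueness.

For Corollary 4, let $d\bar Y=dB+\frac12\nabla\ln\pi(\bar Y)\,du$ with $\bar Y[0]=X[0]$, and put $t[u]=u/\lambda$. The process $\bar Y$ is stationary. Lipschitz functions are square integrable under a Poincaré inequality, and integration by parts gives $\int\mathcal J_T\,d\pi=\mathcal I\in(0,L]$.

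By Lemma 6(iii), the derivation of (B.3) applies with $m_u=1/2$, $\bar\sigma_u=\sqrt{\mathcal I}$ and $\bar b_u=\mathcal I$. Since $\mathcal I=\int\sigma^2d\pi$,
$$\epsilon_T\le2\,\mathrm{Var}_\pi(\sigma)+\mathrm{Var}_\pi(\mathcal J_T)\le3PL^2/T.$$
The upper bound follows from (A.3), and the lower bound from Section B.4. ∎

## Appendix C: Proof of Theorem 5

Rescaling the $c_j$ reduces the problem to $\mathcal I=1$. Let $U$, $V$ and $W$ be the values of $e^{G\cdot c-|c|^2/2}$ at $c=c_1$, $c_2$ and $c_2+O_2c_1$, respectively. The involution in Lemma 6(iii) exchanges $\{V>1\}$ and $\{V<1\}$. Hence
$$\alpha:=\mathbb E[A_2(G,1)]=2\,\mathbb E\big[(1-U)_+\wedge(V-W)_+;\ V>1\big]. \tag{C.1}$$
Put $\lambda_1(\ell)=2\ell^2\Phi(-\ell/2)$. Since $\mathbb P(V>1)=\Phi(-\ell_2/2)$, the speed is
$$\lambda=\lambda_1(\ell_1)+\lambda_1(\ell_2)-\ell_2^2D,\qquad D=2\,\mathbb E\big[(1\wedge U)\vee(1-(V-W)_+);\ V>1\big]. \tag{C.2}$$

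The function $\lambda_1$ is log-concave. Its maximum, the familiar RWM speed, is less than $1.3258$. Thus $\lambda<2.6516$ for every scheme. We also use the values
$$\lambda_1(2.25)<1.321,\qquad\lambda_1(2.4)>1.3256,\qquad\lambda_1(2.5)<1.321.$$

### C.1. A benchmark

Take $\rho=-1$ and $\ell_1=\ell_2=2.4$, and put $\epsilon=e^{-5.76}$. Then $U=\epsilon/V$ and $W=\epsilon V^2$.

By concavity, $V-W\ge1$ for $1+2\epsilon\le V\le\epsilon^{-1}-2$. The event $\{1<V<1+2\epsilon\}$ has probability at most $\epsilon/6$, and on it $1-(V-W)\le\epsilon$. Furthermore, $\mathbb P(V>\epsilon^{-1}-2)\le\Phi(-3.59)$ and $\mathbb E[U;V>1]=\Phi(-3.6)$. Therefore
$$D\le4\Phi(-3.59)+\epsilon^2/3<6.8\times10^{-4},$$
and this scheme has speed greater than $2.647$.

### C.2. Locating the competitors

Consider any scheme with $\lambda\ge2.647$. By (C.2), $\lambda_1(\ell_j)>1.321$ for $j=1,2$, so $\ell_j\in(2.25,2.5)$. Moreover,
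$$D\le0.0046/2.25^2<10^{-3}.$$

On the other hand, $D\ge2\,\mathbb E[1\wedge U;V>1]$. Upper orthant probabilities of a bivariate Gaussian vector increase with its correlation (Slepian, 1962). This lower bound is therefore nondecreasing in $\rho$.

At $\rho=-0.8$, a change of measure with density $U$ gives, for independent standard Gaussian variables $\xi$ and $\xi'$,
$$\mathbb E[U;\,V>1,\,U\le1]=\mathbb P\big(\xi>0.8\ell_1+\ell_2/2,\ \ 0.6\xi'\le0.8\xi-\ell_1/2\big)\ge\Phi(-3.25)\,\Phi(2).$$
The last number exceeds $5.6\times10^{-4}$. If $\rho\ge-0.8$, we would thus have $D>10^{-3}$. Hence $\rho<-0.8$.

It remains to show that, for such scales, replacing any $\rho\in(-1,-0.8)$ by $-1$ strictly increases $\alpha$.

### C.3. The best return path

Write $\rho=-\cos\vartheta$ with $0\le\vartheta\le\arccos0.8$. Put
$$a=\ell_2/2,\qquad m=a+\ell_1\cos\vartheta,\qquad k=\ell_1\sin\vartheta.$$
Let $\xi=G\cdot c_2/\ell_2$, which determines $V$. Since $O_2c_1\cdot c_2=-c_1\cdot c_2$,
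$$\ln U=\rho\ell_1\xi+k\xi'-\ell_1^2/2,\qquad \ln(W/V)=-\rho\ell_1(\xi-\ell_2)+k\xi''-\ell_1^2/2,$$
where $\xi'$ and $\xi''$ are standard Gaussian variables, jointly independent of $\xi$.

Given $\xi$, the two terms of the minimum in (C.1) are nonincreasing functions of $\xi'$ and $\xi''$, respectively. For nonnegative variables $N_1$ and $N_2$,
$$\mathbb E[N_1\wedge N_2]\le\int_0^\infty\mathbb P(N_1>y)\wedge\mathbb P(N_2>y)\,dy,$$
with equality if both are nonincreasing functions of one variable. Thus $\alpha\le\alpha^*(\vartheta)$, where $\alpha^*(\vartheta)$ is the value of (C.1) when $\xi''=\xi'$. The function $\alpha^*$ is continuous, and $\alpha^*(0)$ is the antithetic value.

Let $p_0,p_1,p_2,p_3$ be the standard Gaussian densities in the $(x,y)$ plane centered at $(-a,0)$, $(-m,k)$, $(a,0)$ and $(m,k)$. With $x=\xi-a$ and $y=\xi'$,
$$\tfrac12\alpha^*=\int_{x>0}(p_0-p_1)_+\wedge(p_2-p_3)_+.$$
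On $\{x>0\}$ we have $p_2\ge p_0$ and $p_3/p_2\ge p_1/p_0$. So $p_0-p_1<0$ implies $p_2-p_3\le p_0-p_1$. The integrand therefore equals
$$(p_2-p_3)_+-\big((p_2-p_0)-(p_3-p_1)\big)_+.$$

Let $\varphi=\Phi'$. For $i\in\{0,1\}$, define
$$P_i(x)=\varphi(x-a)-i\,\varphi(x+a),\qquad Q_i(x)=\varphi(x-m)-i\,\varphi(x+m).$$
We have shown that $\alpha^*/2=\Lambda_0-\Lambda_1$, where
$$\Lambda_i=\int_0^\infty\!\!\int_{\mathbb R}\big(P_i(x)\varphi(y)-Q_i(x)\varphi(y-k)\big)_+\,dy\,dx.$$

### C.4. Monotonicity in the angle

Let $\vartheta>0$. The inner integrand is positive exactly when $y-k<z_i(x)$, where
$$z_i=k^{-1}\ln(P_i/Q_i)-k/2.$$
Put $w_i(x)=\varphi(x-m)+i\,\varphi(x+m)$. We have $dm/d\vartheta=-k$, $dk/d\vartheta=m-a$ and $\partial_\vartheta Q_i=kw_i'$. Differentiating under the integral and then integrating by parts gives
$$\begin{aligned}\frac{d\Lambda_i}{d\vartheta}&=\int_0^\infty\big\{-kw_i'\,\Phi(z_i)+(m-a)Q_i\,\varphi(z_i)\big\}\,dx\\ &=(1+i)\,k\,\varphi(m)\,\Phi(z_i(0))+\int_0^\infty\varphi(z_i)\big\{kz_i'w_i+(m-a)Q_i\big\}\,dx.\end{aligned}$$
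Both steps are justified by the Gaussian decay in $x$, and by the smooth extension of $z_1$ to $x=0$.

For $i=0$, we have $kz_0'=a-m$ and $w_0=Q_0$, so the last integral vanishes.

For $i=1$, we have $kz_1'=a\coth(ax)-m\coth(mx)$ and $Q_1=w_1\tanh(mx)$. The expression in braces equals
$$\frac{w_1}{\cosh(mx)}\left\{\frac{a\cosh((m-a)x)}{\sinh(ax)}-\frac m{\sinh(mx)}\right\}.$$
It is nonnegative because $\sinh(mx)/m\ge\sinh(ax)/a$. Consequently
$$\frac12\frac{d\alpha^*}{d\vartheta}\le k\,\varphi(m)\big\{\Phi(z_0(0))-2\Phi(z_1(0))\big\}. \tag{C.3}$$

In the range found in Section C.2,
$$kz_1(0)=\tfrac12\big(\ell_1\ell_2\cos\vartheta+\ell_1^2\cos2\vartheta\big)-\ln(m/a)\ge2-\ln3.23>0.$$
Thus $2\Phi(z_1(0))>1$, and the right side of (C.3) is negative. It follows that $\alpha\le\alpha^*(\vartheta)<\alpha^*(0)$ whenever $\vartheta>0$.

Every scheme with $\lambda\ge2.647$ and $\rho>-1$ is therefore strictly slower than the antithetic scheme with the same scales. The antithetic speed is continuous on $[2.25,2.5]^2$, so it attains a maximum there. By Section C.1 this maximum exceeds $2.647$, and so it is the global maximum. ∎
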